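# THE COMPLEXITY OF LINEAR COMPLEMENTARITY AND FIXED-POINT PROBLEMS WITH CONTRACTING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson, Feng, Nocedal, and Pang proved convergence of a subspace accelerated splitting method for asymmetric linear complementarity problems. They assume a splitting $M=B+C$, with $B$ positive definite, whose successive steps shrink by a factor $\rho<1$ in the Euclidean norm. We show that the task of either solving the problem or finding a point where the steps fail to shrink by this factor is complete for CLS = PPAD ∩ PLS. Hardness holds for projected Gauss-Seidel sweeps with Lipschitz constant at most $1+\delta$, for any $\delta>0$. If the assumption is promised to hold everywhere and the solution to be unique, the problem is still at least as hard as P-matrix linear complementarity, whereas for $\delta=0$ it is solvable in polynomial time. For general piecewise affine maps of $\mathbb{R}^3$ with shrinking steps and no prescribed Lipschitz bound, we prove that plain iteration is exactly optimal among randomized methods that use local queries.

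**Key words.** linear complementarity, splitting methods, Gauss-Seidel iteration, iterated contraction, continuous local search, lower bounds

**AMS subject classifications.** 47H10, 65K15, 68Q17, 90C33, 90C60

## 1. Introduction.

This paper examines how much acceleration is possible under a contraction hypothesis used in the analysis of splitting methods. Given $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, the linear complementarity problem asks for $x$ with

$$\mathrm{LCP}(q,M)\qquad x\ge 0,\quad Mx+q\ge 0,\quad \langle x,Mx+q\rangle=0 .$$

Let $M=B+C$ with $B$ positive definite, not necessarily symmetric. Then $\mathrm{LCP}(q+Cx,B)$ has a unique solution $T(x)$ for each $x$, and the fixed points of $T$ are the solutions of $\mathrm{LCP}(q,M)$; see [2]. We call $T$ the *sweep*. The projected Gauss-Seidel sweep takes $B$ to be the lower triangular part of $M$, diagonal included.

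Robinson, Feng, Nocedal, and Pang [21] alternate sweeps with safeguarded subspace steps. Their convergence result [21, Theorem 3.4] rests on the following hypothesis, which is their Assumption 3.1.

**Assumption 1.1.** *For a constant $\rho\in(0,1)$ and every $x\in\mathbb{R}^n$,*

$$\|T(T(x))-T(x)\|\le\rho\,\|T(x)-x\|. \tag{1.1}$$

Such maps are called iterated contractions by Ortega and Rheinboldt [19]. Sweeps alone reduce the residual by a factor $\varepsilon$ within $\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$ iterations. The experiments in [21] show that subspace steps help, but the theorem gives no better rate. We ask whether any method can replace the factor $1/(1-\rho)$ in this count by a power of its logarithm.

For maps that contract *every pair* of points, this can be done. Huang, Khachiyan, and Sikorski [14] use ellipsoids in the Euclidean norm. Chen, Li, and Yannakakis [1] and Haslebacher et al. [12] obtain polynomially many queries in the other $\ell_p$ norms, and Daskalakis, Farina, and Zhang [3] obtain polynomial time for even $p$. Diakonikolas [6] treats $(1+\delta)$-Lipschitz maps, down to an accuracy proportional to $\delta$.

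The closest hardness results put an auxiliary function in the input. Daskalakis, Tzamos, and Zampetakis [5] prove that Banach's theorem is CLS-complete when the metric is given by a circuit. Ishizuka [16] proves hardness for the theorems of Caristi and Brøndsted, where a potential is given. Condition (1.1) has no such freedom, since it compares the Euclidean lengths of two steps. Fearnley et al. [9] show that first-order points of box-constrained quadratic programs are CLS-complete to find, but their result involves no contraction property.

We prove three results.

First, solving the LCP or refuting (1.1) is CLS-complete (Theorems 2.3 and 3.6). Hardness holds for Gauss-Seidel sweeps that are $(1+\delta)$-Lipschitz.

Second, for such sweeps the problem remains hard for the class PromiseUEOPL when Assumption 1.1 is true and the solution is unique (Theorem 3.6). A polynomial-time method for the problems covered by [21, Theorem 3.4] would therefore solve all P-matrix LCPs and all simple stochastic games in polynomial time.

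Third, we give unconditional bounds for general piecewise affine maps of $\mathbb{R}^3$ that satisfy Assumption 1.1. Without a Lipschitz bound, the best residual reduction that $k$ local queries can guarantee is exactly $\rho^k$ (Theorem 4.2). With Lipschitz constant $1+\delta$ and a unique fixed point, halving the residual can still require a fixed power of $\delta/(1-\rho)$ queries (Theorem 4.3). By comparison, the exact lower bound of Park and Ryu [20] for ordinary contractions needs a dimension that grows with $k$. The fixed-dimension bounds of Hirsch, Papadimitriou, and Vavasis [13] concern Lipschitz maps that are not required to satisfy (1.1).

We borrow several ideas. Hiding a fixed point at the end of a tube goes back to [13], and lowering a potential along the tube is due to Hubáček and Yogev [15]; see also [8]. Simulating Boolean computation with piecewise linear gates, and writing such gates as an LCP, follow Mehta [18] and Fearnley et al. [8]. The new requirement is that (1.1) hold at every point of the space, including the walls of the tubes.

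**Preliminaries.** We study the following search problem.

> **SPLIT.** Given rational $B\succ0$, $C$, $q$, and $\rho\in(0,1)$, find either a solution of $\mathrm{LCP}(q,B+C)$ or a rational $x$ that violates (1.1).

Our reduction starts from End-of-Potential-Line (EOPL). An instance consists of Boolean circuits $S,P,V$ that map $\{0,\dots,N-1\}$ to itself, where $N\ge2$ is a power of two. There is an arc $u\to u'$ when $S(u)=u'$, $P(u')=u$, and $V(u')>V(u)$. A *line* is a maximal directed path with at least one arc, so distinct lines are disjoint. Vertex $0$ is the first vertex of a line, called the *principal line*. An *answer* is the last vertex of any line or the first vertex of a nonprincipal line.

The class CLS was introduced in [4]. It equals PPAD ∩ PLS [8], and EOPL is complete for it [11]. The class PromiseUEOPL consists of the promise problems that reduce to EOPL with only one line. It contains P-matrix LCP and simple stochastic games [10].

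**Notation.** Norms are Euclidean unless marked, and $B\succ0$ means $\langle x,Bx\rangle>0$ for $x\neq0$. We write $r(x)=T(x)-x$ for the residual, $[\,\cdot\,]^+$ for the componentwise positive part, and $\mathrm{med}$ for the median of three numbers. Piecewise affine maps are continuous and have finitely many pieces. A number is *computable* if it can be obtained from the input in polynomial time.

## 2. Upper bounds.

Section 2.1 describes the sweep and identifies an easy case. Section 2.2 places SPLIT in CLS.

### 2.1. The structure of the sweep.

For rational $x$, the vector $T(x)$ solves a monotone LCP and can be found in polynomial time [17]. For $I\subseteq\{1,\dots,n\}$, let $T_I(x)=J_Ix+c_I$ be the affine map with components $-B_{II}^{-1}(q+Cx)_I$ on $I$ and zero elsewhere. Then $T=T_I$ on the polyhedron

$$X_I=\{x: T_I(x)\ge0,\ BT_I(x)+Cx+q\ge0\},$$

and these polyhedra cover $\mathbb{R}^n$. Cramer's rule gives a computable $U\ge1$ that bounds every $\|J_I\|$ and $\|c_I\|$. In particular, $T$ is $U$-Lipschitz.

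**Lemma 2.1.** *There is a computable $\varepsilon_0>0$ such that any rational $x$ with $\|r(x)\|\le\varepsilon_0$ can be converted in polynomial time into a solution of $\mathrm{LCP}(q,M)$.*

*Proof.* Consider the linear programs $\min\{\|T_I(x')-x'\|_\infty : x'\in X_I\}$. Their finite optimal values have polynomial bit length, so we can choose $\varepsilon_0$ smaller than every positive one. Given $x$, let $I$ be the support of $T(x)$. Then $x\in X_I$, the corresponding program has value zero, and its minimizers are fixed points of $T$. ☐

Part (a) below is the known ellipsoid argument [14], included for comparison.

**Proposition 2.2.** *Let $B\succ0$.*

*(a) If the data are rational, Assumption 1.1 holds, and $T$ is $1$-Lipschitz, then $\mathrm{LCP}(q,M)$ can be solved in polynomial time.*

*(b) If Assumption 1.1 holds with the same $\rho$ for every $q$, then $T$ is $\rho$-Lipschitz for every $q$.*

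*Proof.* The iterates $T^k(0)$ converge to a solution $x^*$ with $\|x^*\|\le U/(1-\rho)$. The inequality $\|T(x)-x^*\|\le\|x-x^*\|$ gives $\langle r(x),x^*-x\rangle\ge\frac12\|r(x)\|^2$. Hence, if $\|r(x)\|>\varepsilon_0$, the half-space $\{x':\langle r(x),x'-x\rangle\ge0\}$ contains the ball of radius $\varepsilon_0/2$ about $x^*$. The ellipsoid method with these cuts reaches a center with $\|r(x)\|\le\varepsilon_0$ in polynomial time. Lemma 2.1 now gives (a).

For (b), fix $I$ and a direction $d$. Let $y$ be the indicator vector of $I$, and put $x=y-td$ and $q=(\mathbf 1-y)-By-Cx$. Then $T(x)=y$ with strict complementarity, so $T(y)=y+tJ_Id$ for small $t>0$. Condition (1.1) gives $\|J_Id\|\le\rho\|d\|$. The matrices $J_I$ do not depend on $q$, and (b) follows. ☐

### 2.2. Membership in CLS.

The domain of $T$ is unbounded, so we must truncate it without creating false solutions.

**Theorem 2.3.** *SPLIT belongs to CLS.*

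*Proof.* Call $x$ *good* if it violates (1.1) or satisfies $\|r(x)\|\le\varepsilon_0$. By Lemma 2.1, it suffices to find a good rational point. Define

$$\kappa=2/(1-\rho),\qquad \Phi(x)=\|x\|+\kappa\|r(x)\|,\qquad Q=[-\kappa U,\kappa U]^n .$$

If $x$ is not good, then

$$\Phi(T(x))\le\|x\|+(1+\kappa\rho)\|r(x)\|=\Phi(x)-\|r(x)\|<\Phi(x)-\varepsilon_0 .$$

Fix a unit vector $u$. On each piece of the ray $\{tu:t>0\}$ we have $r(tu)=ta+c_I$ for some $a$ and $I$. By convexity, the right derivative of $\|ta+c_I\|$ is at least $(\|ta+c_I\|-\|c_I\|)/t\ge-U/t$. Thus $\Phi(tu)$ is nondecreasing for $t\ge\kappa U$. It follows that the radial retraction $\pi$ onto $Q$ does not increase $\Phi$. The map $g=\pi\circ T:Q\to Q$ therefore satisfies

$$\Phi(g(x))<\Phi(x)-\varepsilon_0\quad\text{unless $x$ is good.} \tag{2.1}$$

Both $g$ and $\Phi$ have computable Lipschitz constants; let $L_\Phi$ be that of $\Phi$. By (2.1), every $x$ with $\|g(x)-x\|\le\varepsilon_0/L_\Phi$ is good. Finding such an approximate fixed point is in PPAD for any polynomial-time computable self-map of a box with a computable Lipschitz constant [7].

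For PLS, take a grid in $Q$ so fine that rounding to it changes $\Phi$ by at most $\varepsilon_0/4$. Let the neighbor of a grid point $x$ be the rounding of $g(x)$, and let its cost be $\Phi(x)$ evaluated to within $\varepsilon_0/4$. By (2.1), every local minimum is good. Hence SPLIT is in PPAD ∩ PLS. ☐

## 3. Hardness for the Gauss-Seidel splitting.

Fix an EOPL instance and a rational $\delta\in(0,1]$. In Section 3.1 we encode the instance in a function of three variables. In Section 3.2 we turn its gradient into a map with contracting steps, and in Section 3.3 we realize that map by a Gauss-Seidel sweep.

### 3.1. The function.

We use the integers

$$K=2N+4,\quad \Lambda=10K^2,\quad R=6K,\quad L=5\Lambda^3,\quad A=2R\Lambda,\quad L_1=2AL .$$

Note that $K\ge8$. Let $\sigma(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. For a line $\ell=(u_0,\dots,u_m)$, define

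$$\beta_\ell(s)=\frac1N\Big(u_0+\sum_{j=1}^m(u_j-u_{j-1})\,\sigma\big(s-2V(u_j)-2\big)\Big),\qquad \gamma_\ell(s)=\big(\beta_\ell(s),\beta_\ell(s-1)\big).$$

**Lemma 3.1.** *The curves $\gamma_\ell:\mathbb{R}\to[0,1]^2$ have the following properties.*

*(a) $N\gamma_\ell(s)=(u_0,u_0)$ for $s\le4$, and $N\gamma_\ell(s)=(u_m,u_m)$ for $s\ge K-2$. Also $\|\gamma_\ell'\|\le3/2$, and $\|\gamma_\ell''\|\le6$ almost everywhere.*

*(b) $\|\gamma_\ell(s)-\gamma_{\ell'}(s)\|\ge1/N$ for all $s$ and all $\ell\ne\ell'$.*

*(c) Given rational $(s,w)$, one can decide in polynomial time whether $\|w-\gamma_\ell(s)\|<1/(2N)$ for some $\ell$, and if so compute $\gamma_\ell(s)$ and $\gamma'_\ell(s)$. Only one vertex and its neighbors need to be examined.*

*Proof.* The summands of $\beta_\ell$ vary on distinct intervals of the form $[2i,2i+1]$, all contained in $[4,2N+1]$. Thus at most one component of $\gamma_\ell$ varies at a time, and (a) follows.

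If $s\in[2i+1,2i+2]$, the first component of $N\gamma_\ell(s)$ is a vertex of $\ell$. If $s\in[2i,2i+1]$, the second component is. Since lines are disjoint, this proves (b).

For (c), round the corresponding component of $Nw$ to an integer $u$. Only a line through $u$ can qualify. The function $N\beta_\ell$ rests at $u$ on $[2V(u)+3,\,2V(S(u))+2]$, where an endpoint is infinite if $u$ is first or last on its line. So we can test whether the resting component equals $u$ at $s$. If it does, the other component involves only the arc entering or leaving $u$. ☐

Write $z=(s,w)\in\mathbb{R}\times\mathbb{R}^2$, and put $\xi=w-\gamma_\ell(s)$ when the line is understood. Define

$$f_\ell(z)=2(s-K)^2+\Lambda^2\|\xi\|^2-3K^2,\qquad \Omega_\ell=\{z:f_\ell(z)<\|z\|^2+2\}.$$

Since $\|w\|^2\le2\|\xi\|^2+4$, every $z\in\Omega_\ell$ satisfies $(s-2K)^2+(\Lambda^2-2)\|\xi\|^2<5K^2+6\le 6K^2$. Consequently, on $\Omega_\ell$,

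$$-K<s<5K,\qquad \|\xi\|<\frac{3K}{\Lambda}<\frac1{6N},\qquad \|w\|<\frac32,\qquad\|z\|<R. \tag{3.1}$$

By Lemma 3.1(b), the tubes $\Omega_\ell$ have disjoint closures.

Let $\psi(t)$ equal $0$ for $t\le-2$, $(t+2)^2/8$ on $[-2,2]$, and $t$ for $t\ge2$. Our function is the smoothed minimum

$$f(z)=\|z\|^2-\sum_\ell\psi\big(\|z\|^2-f_\ell(z)\big).$$

It is continuously differentiable and equals $\|z\|^2$ outside the tubes. Since $0\le\psi(t)\le[t]^++\frac12$, we have $-4K^2\le f(z)\le\|z\|^2$. It is piecewise polynomial of bounded degree with dyadic coefficients. By Lemma 3.1(c), both $f$ and $\nabla f$ can be evaluated in polynomial time. On $\Omega_\ell$,

$$\nabla f=2(1-\mu)z+\mu\nabla f_\ell,\qquad \mu=\psi'\big(\|z\|^2-f_\ell\big)\in(0,1]. \tag{3.2}$$

From (3.1) and Lemma 3.1(a) we get $\|\nabla f_\ell\|\le12K\Lambda$ on $\Omega_\ell$, and $\|\nabla^2f_\ell\|\le8\Lambda^2$ almost everywhere on $\Omega_\ell$. As $0\le\psi''\le1/4$, it follows that $\|\nabla^2f\|\le8\Lambda^2+(13K\Lambda)^2/4\le L$ almost everywhere. Thus $\nabla f$ is $L$-Lipschitz, and $\|\nabla f(z)\|\le12K\Lambda$ for $\|z\|\le R$.

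Put $z_\ell=(K,\gamma_\ell(K))$ and $H=\mathrm{diag}(4,2\Lambda^2,2\Lambda^2)$. Within distance $1/\Lambda$ of $z_\ell$, the curve $\gamma_\ell$ is constant and $f_\ell\le-2$, so $\mu=1$. Hence

$$\nabla f(z)=H(z-z_\ell)\quad\text{for }\|z-z_\ell\|\le1/\Lambda. \tag{3.3}$$

Finally, define the exceptional set

$$E=\bigcup_{\ell\text{ nonprincipal}}\{z\in\Omega_\ell:|s|\le1\}.$$

It is empty when there is only one line. If $z\in E$ or $z=z_\ell$, then the integer nearest to $Nw_1$ is an answer to the EOPL instance. The next lemma shows that the gradient is small only at or near such points.

**Lemma 3.2.** *If $z\notin E$ and $\|\nabla f(z)\|<1/\Lambda$, then $\|z-z_\ell\|<1/(4\Lambda)$ for some line $\ell$.*

*Proof.* Suppose that $z$ lies in no tube. Then $\nabla f=2z$, so $\|z\|<1/(2\Lambda)$. For the principal line this gives $f_\ell(z)\le2(K+1)^2+1-3K^2<0$, which puts $z$ in a tube. Therefore $z\in\Omega_\ell$ for some $\ell$.

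Let $\tau=(1,\gamma'_\ell(s))$ and $a=s+\langle w,\gamma_\ell'(s)\rangle$. By (3.2),

$$\nabla_wf=2(1-\mu)w+2\mu\Lambda^2\xi, \tag{3.4}$$

$$\langle\tau,\nabla f\rangle=2(1-\mu)a+4\mu(s-K). \tag{3.5}$$

Since $\|\tau\|\le2$, the quantity (3.5) has absolute value less than $2/\Lambda<1$. We have $a=s$ for $s\le4$, and $a\ge s-9/4>1$ for $s\ge4$. Thus (3.5) is at most $-2$ if $s\le-1$, and at least $2$ if $s\ge K+1$. We conclude that $-1<s<K+1$.

Suppose that $\mu<1$. Then $f_\ell>\|z\|^2-2\ge-2$, so

$$\Lambda^2\|\xi\|^2>3K^2-2(K+1)^2-2\ge1 .$$

*Case 1: $s\le1$.* Since $z\notin E$, the line is principal and $\xi=w$. Then (3.4) gives $\|\nabla_wf\|\ge2\|\xi\|>2/\Lambda$, a contradiction.

*Case 2: $s>1$.* By (3.4), $2\mu\Lambda\le2\mu\Lambda^2\|\xi\|\le\|\nabla_wf\|+2\|w\|\le4$. Hence $\mu\le2/\Lambda$. Since $a\ge1$, the quantity (3.5) is at least $2-(4+8K)/\Lambda>1$, again a contradiction.

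Therefore $\mu=1$, and (3.5) gives $|s-K|<1/(2\Lambda)$. The curve is constant there, so $\nabla f=H(z-z_\ell)$. The claim follows because the eigenvalues of $H$ are at least $4$. ☐

### 3.2. The map.

The norm of $\nabla f$ need not decrease along a descent path. We therefore keep the direction of the gradient and make the step length an increasing function of $f$. For $t\ge-4K^2$, let

$$h(t)=\begin{cases}(t+R^2)/(2R)&\text{if }t\le R^2,\\ \sqrt t&\text{if }t\ge R^2.\end{cases}$$

This function is increasing, concave, and continuously differentiable, with

$$h\ge4R/9>2,\qquad h'\le1/(2R),\qquad hh'\ge1/5. \tag{3.6}$$

Let $e(z)$ be the projection of $A\nabla f(z)$ onto the ball of radius $h(f(z))$ about the origin. Then

$$\|e(z)\|=\min\big(A\|\nabla f(z)\|,\ h(f(z))\big),$$

and $e(z)=z$ for $\|z\|\ge R$. Projection onto a ball is $1$-Lipschitz in the point and in the radius, and $h\circ f$ is $\Lambda$-Lipschitz. So $e$ has Lipschitz constant at most $AL+\Lambda\le L_1$. Set

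$$\eta=\frac{\delta}{4L_1},\qquad\theta=\frac{\eta}{10A}.$$

**Lemma 3.3.** *Let $z\notin E$ and $z'=z-\eta e(z)$. Then $\|e(z')\|\le(1-\theta)\|e(z)\|$. Moreover, if $\|e(z)\|<h(f(z))$, then $z$ and $z'$ lie within $1/(4\Lambda)$ of some $z_\ell$, and $e(z)=AH(z-z_\ell)$.*

*Proof.* Write $h$ and $h'$ for the values at $f(z)$.

*Case 1: $\|e(z)\|<h$.* Then $\|z\|<R$, so $h\le R$ and $\|\nabla f(z)\|<R/A<1/\Lambda$. Lemma 3.2 and (3.3) give $\|z-z_\ell\|<1/(4\Lambda)$ and $e(z)=AH(z-z_\ell)$. Hence $z'-z_\ell=(I-\eta AH)(z-z_\ell)$. The diagonal matrix $\eta AH$ has its diagonal entries in $[\theta,1]$. Thus $z'$ is no farther from $z_\ell$ than $z$ is, and

$$\|e(z')\|\le A\|H(z'-z_\ell)\|\le(1-\theta)\|e(z)\|.$$

*Case 2: $\|e(z)\|=h$.* Then $\|\nabla f(z)\|\ge h/A$. Since $L\eta\le1/A$,

$$f(z')\le f(z)-\eta h\|\nabla f(z)\|+\tfrac12L\eta^2h^2\le f(z)-\frac{\eta h^2}{2A}.$$

Concavity and (3.6) now give

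$$\|e(z')\|\le h(f(z'))\le h-h'\,\frac{\eta h^2}{2A}\le(1-\theta)h .\qquad ☐$$

We next make the map piecewise affine. A *linear circuit* is a sequence of gates, each computing the positive part of a rational affine function of the inputs and earlier gates. Its outputs are affine in the gates. Such circuits can form affine maps, $\max$, $\min$, $\mathrm{med}$, and absolute values.

The *Kuhn triangulation* of $\mathbb{R}^3$ is cut out by the planes $y_i\in\mathbb{Z}$ and $y_i-y_j\in\mathbb{Z}$. The interpolant of $g:\mathbb{Z}^3\to\mathbb{R}$ on this triangulation is

$$\hat g(y)=\sum_{v\in\mathbb{Z}^3}g(v)\chi(y-v),\qquad\chi(y)=\big[1-\max(0,y_1,y_2,y_3)+\min(0,y_1,y_2,y_3)\big]^+ .$$

Note that $\chi(y)\le[1-\|y\|_\infty]^+$. We need a circuit that computes $\hat g$ exactly at every point.

**Lemma 3.4.** *Let $g:\mathbb{Z}^3\to\mathbb{Z}_{\ge0}$ vanish outside $[4,2^b-4]^3$ and be given on $\{0,\dots,2^b-1\}^3$ by a Boolean circuit. A linear circuit for $\hat g$ can be constructed in polynomial time.*

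*Proof.* First project $y$ onto $[3,2^b-3]^3$, which does not change $\hat g(y)$. It suffices to compute, for each of the 64 vectors $c\in\{0,1,2,3\}^3$, the part of the sum with $v\in c+4\mathbb{Z}^3$.

Starting from $t=y_i-c_i$, apply $t\leftarrow|t-2^j|$ for $j=b-1,\dots,2$, and set $d_i=\min(t,4-t)$. Each fold preserves the distance to $4\mathbb{Z}$, and the final $t$ lies in $[0,4]$. So $d_i$ is the distance from $y_i-c_i$ to $4\mathbb{Z}$. Put $m=[1-\max_id_i]^+$.

Starting again from $t=y_i-c_i$, for $j=b-1,\dots,2$ compute

$$\alpha_{ij}=\mathrm{med}(0,\,t-2^j+2,\,1),\qquad t\leftarrow t-2^j\alpha_{ij}.$$

Set $\tilde v_i=c_i+\sum_j2^j\alpha_{ij}$. Feed the $\alpha_{ij}$ to a Boolean circuit for $g(c+\cdot)$, with the two lowest digits set to zero. Implement AND, OR, and NOT by $\min$, $\max$, and $t\mapsto1-t$. The outputs $g_0,g_1,\dots$ lie in $[0,1]$. Return

$$\sum_k2^k\min\big(g_k,\ m,\ \chi(y-\tilde v)\big). \tag{3.7}$$

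If $m=0$, then (3.7) vanishes, and so does $\chi(y-v)$ for every $v\in c+4\mathbb{Z}^3$.

If $m>0$, exactly one $v\in c+4\mathbb{Z}^3$ has $\|y-v\|_\infty<1$. The $\alpha_{ij}$ are then the binary digits of $v_i-c_i$, because at each stage $t\ge2^j-1$ when the digit is one and $t\le2^j-3$ when it is zero. Hence $\tilde v=v$, and the $g_k$ are the digits of $g(v)$. Since $\chi(y-v)\le m\le1$, the value of (3.7) is $g(v)\chi(y-v)$. ☐

**Lemma 3.5.** *One can construct in polynomial time a linear circuit for a map $G:\mathbb{R}^3\to\mathbb{R}^3$ such that:*

*(a) $G$ is $(1+\delta/2)$-Lipschitz;*

*(b) $G(z)=(1-\eta)z$ for $\|z\|\ge R+1$, and $\|G(z)-z\|\le1$ for $\|z\|\le R+1$;*

*(c) $\|G(G(z))-G(z)\|\le(1-\theta/2)\|G(z)-z\|$ for all $z\notin E$;*

*(d) the fixed points of $G$ outside $E$ are exactly the points $z_\ell$.*

*Proof.* Let $\nu$ be the largest power of $1/2$ for which $\zeta:=3L_1\nu\le\theta/6$. At each node $v\in\nu\mathbb{Z}^3$, compute a dyadic vector $\tilde e(v)$ with $\|\tilde e(v)-e(v)\|\le\nu$. Take $\tilde e(v)=e(v)$ whenever $\|v\|\ge R$ or $e(v)=A\nabla f(v)$. This is possible because $e(v)$ is then dyadic.

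Let $\hat e$ interpolate $\tilde e$ on the Kuhn triangulation scaled by $\nu$, and define

$$G(z)=z-\eta\hat e(z).$$

The vectors $\tilde e(v)-v$ vanish for $\|v\|\ge R$ and have polynomial bit length. After scaling and translation, Lemma 3.4 applies to the positive and negative parts of their components. Interpolation reproduces affine maps, so this gives a circuit for $G$.

Each simplex has diameter less than $2\nu$. Hence $\|\hat e-e\|\le2L_1\nu+\nu\le\zeta$ everywhere, and $\hat e(z)=z$ for $\|z\|\ge R+1$. For $\|z\|\le R+1$ we have $\eta\|\hat e(z)\|\le\eta(R+2)\le1$. This proves (b).

On a simplex, each partial derivative of $\hat e$ is a difference quotient between adjacent nodes. So $\hat e$ has Lipschitz constant at most $\sqrt3(L_1+2)\le2L_1$, which proves (a).

For (c) and (d), let $z\notin E$ and $z'=z-\eta e(z)$.

*Case 1: $\|e(z)\|<1$.* By (3.6) and Lemma 3.3, both $z$ and $z'$ lie within $1/(4\Lambda)$ of some $z_\ell$, and $\|e(z')\|<1$. Every node $v$ of a simplex containing $z$ or $z'$ satisfies $\|v-z_\ell\|\le1/\Lambda$ and $\|e(v)\|\le2<h(f(v))$. Therefore $\tilde e(v)=AH(v-z_\ell)$ at these nodes, and $\hat e=e$ at both $z$ and $z'$. Part (c) follows from Lemma 3.3, and $G(z)=z$ exactly when $z=z_\ell$.

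*Case 2: $\|e(z)\|\ge1$.* Then $\|\hat e(z)\|\ge(1-\zeta)\|e(z)\|>0$, so $z$ is not fixed. Since $\|G(z)-z'\|\le\eta\zeta$ and $\eta L_1\le1$,

$$\|\hat e(G(z))\|\le\|e(z')\|+2\zeta\le(1-\theta+2\zeta)\|e(z)\|\le(1-\theta/2)\|\hat e(z)\|.$$

The last inequality uses $\zeta\le\theta/6$. ☐

### 3.3. The complementarity problem.

We can now prove the main hardness result.

**Theorem 3.6.** *Given an EOPL instance and a rational $\delta\in(0,1]$, one can construct in polynomial time an instance of SPLIT with the following properties.*

*(a) $M=B+C$ is the Gauss-Seidel splitting, $B\succ0$, the matrix $C$ has at most three nonzero columns, and $T$ is $(1+\delta)$-Lipschitz.*

*(b) Any rational solution of $\mathrm{LCP}(q,M)$, and any rational point violating (1.1), yields an answer to the EOPL instance in polynomial time.*

*(c) If the instance has only one line, then Assumption 1.1 holds and $\mathrm{LCP}(q,M)$ has exactly one solution.*

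*Consequently SPLIT is CLS-complete. For each fixed $\delta>0$, solving $\mathrm{LCP}(q,M)$ is PromiseUEOPL-hard under the promise that (a) and Assumption 1.1 hold and the solution is unique.*

*Proof.* We first move $G$ into the orthant. Let $o=(R+2)(1,1,1)$ and

$$F(p)=[\,o+G(p-o)\,]^+,\qquad p\in\mathbb{R}^3 .$$

Write $z=p-o$ and suppose that $z\notin E$. We claim that

$$\|F(F(p))-F(p)\|\le(1-\theta/2)\|F(p)-p\|, \tag{3.8}$$

and that $F(p)=p$ exactly when $z$ is one of the points $z_\ell$.

*Case 1: $o+G(z)\ge0$.* Then $F(p)=o+G(z)$. Projection onto the orthant is nonexpansive, so $\|F(F(p))-F(p)\|\le\|G(G(z))-G(z)\|$. Both claims follow from Lemma 3.5. All the points $z_\ell$ fall in this case.

*Case 2: $o+G(z)$ has a negative component.* Then $\|G(z)\|>R+2$, and Lemma 3.5(b) gives $\|z\|>R+1$. Also $F(p)$ has a zero component, so $\|F(p)-o\|\ge R+2$. At both $p$ and $F(p)$, the map $F$ therefore agrees with $p\mapsto[(1-\eta)p+\eta o]^+$. The latter is a $(1-\eta)$-contraction whose only fixed point is $o\ne p$. Both claims follow, since $\eta\ge\theta/2$.

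Next we write the circuit for $F$ as an LCP. Let $Y(p)$ be the vector of its gate values before the final projection, including gates for $[\pm p_i]^+$. There are rational data, with $W_0$ strictly lower triangular, such that

$$Y(p)=[W_0Y(p)+W_1p+b]^+,\qquad F(p)=[W_2Y(p)+c]^+ .$$

Proceeding gate by gate, we compute a Lipschitz constant $L_Y\ge1$ for $Y$. Set $\varepsilon=\theta/(4L_Y)$, $\rho=1-\theta/4$, and

$$B=\begin{pmatrix}I-W_0&0\\-\varepsilon^{-1}W_2&I\end{pmatrix},\qquad C=\begin{pmatrix}0&-\varepsilon W_1\\0&0\end{pmatrix},\qquad q=-\begin{pmatrix}\varepsilon b\\c\end{pmatrix}.$$

This is the Gauss-Seidel splitting of $M=B+C$. For $x=(y,p)$, forward substitution gives

$$T(y,p)=\big(\varepsilon Y(p),\,F(p)\big).$$

The Lipschitz constant of $T$ is at most $\theta/4+1+\delta/2\le1+\delta$. If $p-o\notin E$, then (3.8) yields

$$\begin{aligned}\|T(T(x))-T(x)\|&\le\varepsilon L_Y\|F(p)-p\|+\|F(F(p))-F(p)\|\\&\le\rho\|F(p)-p\|\le\rho\|T(x)-x\|.\end{aligned}$$

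Thus every violation of (1.1) has $p-o\in E$. The solutions of the LCP are the points $(\varepsilon Y(p),p)$ with $F(p)=p$, and for these $p-o$ lies in $E$ or equals some $z_\ell$. In every case, rounding $N(p-o)_2$ gives an answer. This proves (b). If there is only one line, then $E$ is empty and there is a single $z_\ell$, which proves (c).

It remains to make $B$ positive definite. Let $t=1/(2n\max_{ij}|B_{ij}|)$ and $D=\mathrm{diag}(t,t^2,\dots,t^n)$. Since $B$ is unit lower triangular, $\|DBD^{-1}-I\|\le1/2$. Hence $D^2B=D(DBD^{-1})D\succ0$. Replacing $(B,C,q)$ by $(D^2B,D^2C,D^2q)$ preserves the Gauss-Seidel form, the sweep, and the solutions. This proves (a).

The final assertions follow from Theorem 2.3 and the facts about EOPL in Section 1. ☐

We note three consequences.

- Suppose that some choice of subspace step, or any other method, solved in polynomial time all problems covered by [21, Theorem 3.4]. Then P-matrix LCPs and simple stochastic games would be solvable in polynomial time.
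- The Lipschitz threshold is sharp. The promise problem is hard for every $\delta>0$ and, by Proposition 2.2(a), polynomial for $\delta=0$.
- The quantifier on $q$ matters. By Proposition 2.2, requiring (1.1) for all $q$, rather than for the given $q$, also makes the problem polynomial.

## 4. Query lower bounds.

We now consider general piecewise affine maps of $\mathbb{R}^3$ that satisfy Assumption 1.1. They need not be sweeps of three-variable LCPs.

A *local query* at $x$ returns the germ of the map at $x$, that is, its value and all its one-sided directional derivatives. This information permits Newton steps, which generalize subspace steps: a fixed point of the piece $T_I$ of a sweep solves $M_{II}x_I=-q_I$ and vanishes off $I$. A *$k$-query method* makes $k$ adaptive, possibly randomized, local queries and then outputs a point.

### 4.1. Optimality of plain iteration.

Symbols introduced in this subsection are local to it. Fix $\rho,\alpha\in(0,1)$ and an integer $k\ge0$. Choose $\lambda\in(0,1)$ with $\lambda^{k+2}\ge1-\alpha$, and set

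$$\bar\rho=\lambda\rho,\quad J=k+1,\quad\omega=\frac{1-\lambda}{2k+1},\quad\tau=\frac{\alpha}{12J},\quad t_j=j(1+2\omega)+\omega .$$

Then $t_k=J-\lambda$. Let $u_0=0$, and let $u_1,\dots,u_J$ be independent and uniform on $[0,1]$. Define $\gamma:[0,J]\to[0,1]$ to move linearly from $u_j$ to $u_{j+1}$ on $[t_j-\omega,t_j]$, for $0\le j\le k$, and to be constant on the remaining intervals.

Let $a,b:[0,J]\to\mathbb{R}$ interpolate linearly the values

$$a(j)=\bar\rho^{\,j}\ \ (0\le j\le k),\qquad a(J)=0,\qquad b(j)=\bar\rho^{\,-j-1}\ \ (0\le j\le J).$$

Checking at the integers shows that

$$a\le1\le\bar\rho\, b,\qquad a(\min(s+1,J))\le\bar\rho\,a(s),\qquad b(s-1)=\bar\rho\,b(s)\ \text{ for } s\ge1. \tag{4.1}$$

For $z=(s,w)\in\mathbb{R}^2$, put $\bar s=\mathrm{med}(0,s,J)$ and $d=|w-\gamma(\bar s)|/\tau$. Define

$$p(z)=\min\big(b(\bar s),\ a(\bar s)+b(J)d\big)$$

and $F(z)=(s',w')$, where

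$$s'=\mathrm{med}\big(0,\ \bar s+\mathrm{med}(-1,3-2d,1),\ J\big),\qquad w'=\min\big(\gamma(s'),[3-d]^+\big).$$

Both maps are piecewise affine, and $F$ takes values in $Z=[0,J]\times[0,1]$. Points near the graph of $\gamma$ move forward along it, and distant points move backward.

**Lemma 4.1.** *We have $p(F(z))\le\bar\rho\,p(z)$ for all $z\in\mathbb{R}^2$. There is a constant $c>0$, independent of the $u_j$, such that $\|F(z)-z\|\le c\,p(z)$ for all $z\in Z$.*

*Proof.* Note that $a(\bar s)\le p(z)\le b(\bar s)$. The left bound is attained when $d=0$ and the right bound when $d\ge1$. We apply (4.1) in three cases.

- If $d\le1$, then $s'=\min(\bar s+1,J)$ and $w'=\gamma(s')$. So $p(F(z))=a(s')\le\bar\rho\,a(\bar s)$.
- If $1\le d\le2$, then $w'=\gamma(s')$. So $p(F(z))\le1\le\bar\rho\,b(\bar s)$.
- If $d\ge2$, then $s'=[\bar s-1]^+$. For $\bar s\ge1$ we get $p(F(z))\le b(\bar s-1)=\bar\rho\,b(\bar s)$. For $\bar s<1$ we get $F(z)=0$ and $p(0)=1\le\bar\rho\,b(\bar s)$.

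Now let $z\in Z$. If $d\ge1$, then $p(z)\ge1$ and $\|F(z)-z\|\le J+1$. If $d\le1$, then $p(z)\ge d$ and $p(z)\ge a(s)\ge\bar\rho^{\,k}(J-s)/J$. Since $\gamma$ is $(1/\omega)$-Lipschitz, the distance from $z$ to $z^*=(J,\gamma(J))$ is then at most a constant times $p(z)$. The claim follows because $F(z^*)=z^*$ and $F$ has a Lipschitz bound independent of the $u_j$. ☐

**Theorem 4.2.** *Let $\rho,\alpha\in(0,1)$ and $k\ge0$. There is a random piecewise affine map $T:\mathbb{R}^3\to\mathbb{R}^3$, always satisfying Assumption 1.1 and $\|T(0)\|\le1$, such that the output $x$ of any $k$-query method satisfies*

$$\|T(x)-x\|\ge(1-\alpha)\rho^k$$

*with probability at least $1-\alpha$.*

*Proof.* Let $\varepsilon=(1-\lambda)/c$. For $z\in\mathbb{R}^2$ and $t\in\mathbb{R}$, define

$$T(\varepsilon z,t)=\big(\varepsilon F(z),\ t+\lambda p(z)\big).$$

The residual norm at $(\varepsilon z,t)$ is at least $\lambda p(z)$. If $z\in Z$, it is at most $(\varepsilon c+\lambda)p(z)=p(z)$. Hence $\|T(0)\|\le p(0)=1$. For every $x=(\varepsilon z,t)$ we have $F(z)\in Z$, and so

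$$\|T(T(x))-T(x)\|\le p(F(z))\le\rho\lambda\,p(z)\le\rho\|T(x)-x\|.$$

Fix the random choices of the method. Number its queries $0,\dots,k-1$, and regard its output as point $k$. Consider a simulated run in which query $j$ is answered as follows.

- If $\bar s\le t_j$, give the true answer. It involves $\gamma$ only at arguments below $t_j+1+\omega=t_{j+1}-\omega$, and so depends only on $u_1,\dots,u_{j+1}$.
- If $\bar s>t_j$, answer using the formulas $F=([\bar s-1]^+,0)$ and $p=b(\bar s)$. They do not involve $\gamma$, and they give the true germ whenever $d>3$.

By induction, point $j$ of the simulated run depends only on $u_1,\dots,u_j$. Suppose that it has $\bar s>t_j$. Then $\gamma(\bar s)$ is a convex combination of at most two of $u_{j+1},\dots,u_J$, so its conditional density is at most $2$. The conditional probability that $d\le3$ is therefore at most $12\tau$.

With probability at least $1-12J\tau=1-\alpha$, no point $j\le k$ has both $\bar s>t_j$ and $d\le3$. In that event the simulated and true runs coincide. The output then has either $d>3$, so that $p\ge1$, or $\bar s\le t_k$, so that $p\ge a(t_k)=\lambda\bar\rho^{\,k}$. Its residual norm is at least $\lambda^2\bar\rho^{\,k}=\lambda^{k+2}\rho^k$. ☐

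Plain iteration outputs $T^k(0)$, whose residual norm is at most $\rho^k$. Since $\alpha$ is arbitrary, reaching a tolerance $\varepsilon\in(0,1)$ on this class takes exactly $\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$ queries in the worst case. This holds for any fixed positive success probability.

### 4.2. Nearly nonexpansive maps.

The maps just constructed have large Lipschitz constants and a line of fixed points. Lemma 3.5 removes both features, at the price of a weaker bound.

**Theorem 4.3.** *Let $\delta\in(0,1]$ be rational and let $N$ be a large power of two. There is a random piecewise affine map $G:\mathbb{R}^3\to\mathbb{R}^3$ that is $(1+\delta)$-Lipschitz, has a unique fixed point, and satisfies Assumption 1.1 with $1-\rho=\Theta(\delta/N^{12})$. Any method that finds, with probability at least $1/2$, a point whose residual norm is at most half of that at the origin needs*

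$$\Omega(\sqrt N)=\Omega\big((\delta/(1-\rho))^{1/24}\big)$$

*local queries.*

*Proof.* Let $m=\lfloor\sqrt N/4\rfloor$. Take a single line $0=u_0,u_1,\dots,u_m$ whose other vertices are distinct and uniformly random, with $V(u_j)=j$. Lemma 3.5 gives a map $G$ with the stated properties, where $1-\rho=\theta/2=\delta/(160A^2L)$.

We have $\|\hat e(0)\|\le h(0)+\zeta\le R/2+1$. A successful output $z$ therefore satisfies $\|e(z)\|\le R/4+3/2<4R/9$. By (3.6) and Lemma 3.3, it lies within $1/(4\Lambda)$ of $z_\ell$ and identifies $u_m$.

Say that a *probe* of a vertex reveals whether it is on the line and, if so, its index and neighbors. A germ of $G$ depends on a bounded number of grid nodes. By Lemma 3.1(c), it can be computed with a bounded number of probes. One further probe turns a successful output into a probe of $u_m$.

As long as every probe misses the line or hits its known initial segment, that segment grows by at most one vertex per probe. During the first $m-1$ such probes, the rest of the line is uniformly distributed among at least $N-2m$ unseen vertices. The probability that one of these probes hits an unseen vertex of the line is at most $m^2/(N-2m)\le1/8$. Otherwise $u_m$ is not probed. Hence $\Omega(m)$ queries are needed. ☐

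## 5. Conclusions.

Robinson, Feng, Nocedal, and Pang [21] showed that contracting steps suffice to make a subspace accelerated splitting method converge. We have shown that the same hypothesis cannot support a polynomial-time guarantee unless every problem in PromiseUEOPL is solvable in polynomial time. This is so even for Gauss-Seidel sweeps that are arbitrarily close to nonexpansive. The associated total search problem is CLS-complete. For general piecewise affine maps accessed by local queries, the hypothesis alone allows no improvement on plain iteration.

Our matrices are asymmetric and badly scaled, so these results do not conflict with the good performance reported in [21] on structured problems. The reduction uses the fact that one Gauss-Seidel sweep evaluates a whole circuit. It does not cover projected gradient or Jacobi sweeps, relaxation parameters other than one, or symmetric $M$. These cases remain open, as does the best exponent in Theorem 4.3.
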